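# Minimal Dual Function Momentum Accelerates Quantile Sparse Kaczmarz: Faster Rates and Removal of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zeng, Wang and Zhang recently introduced Quantile-RaSK-MM, a sparse Kaczmarz method with adaptive momentum for corrupted linear systems. Their guarantee is slower than that of the method without momentum, and it has a horizon that grows with the corruption. We bound the contribution of the momentum from below. For the same iteration, this replaces a product in their iteration count by a sum and shrinks the horizon by the same factor. Under a condition on the matrix alone, periodic resets of the momentum remove the corruption horizon. For sufficiently sparse solutions of $m\times n$ Gaussian systems, possibly underdetermined and with a small constant fraction of arbitrary corruptions, the method then needs $O(\sqrt{m+n}+n/m)$ steps per digit. We prove a lower bound of the same order. On noisy systems, the method converges linearly to the sparse least-squares solution once its parameter is large enough.

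## 1 Introduction

Many problems in imaging and learning ask for a sparse vector from linear measurements, some of which cannot be trusted. For exact data, a standard model is the regularized Basis Pursuit problem
$$\min_{x\in\mathbb R^n} f(x):=\lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad Ax=b, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$ of unit norm. We assume that $b=A\hat x$ with $\hat x\ne0$, and that we observe only
$$\tilde b=b+b^*,\qquad b^*=b^c+r .$$
Here $r$ is noise, and the corruption $b^c$ has at most $\beta m$ nonzero entries of arbitrary size.

The randomized sparse Kaczmarz method (RaSK) solves (1.1) with one row per step [3]. Lorenz and Winkler [4] added a heavy ball term chosen to minimize the error, which requires exact data. Zhang, Zeng, Wang and Zhang [1] instead minimize a quadratic model of the perturbed dual function. They also sample only among the $M=qm$ rows with the smallest residuals, and they call the result Quantile-RaSK-MM.

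Let $D_k$ be the Bregman distance from the $k$-th iterate to $\hat x$. Put $L=\|A\|_2^2+2\gamma$, where $\gamma$ is the parameter of the method. For $\|b^*\|\le\delta$, the main result of [1], Theorem 4.2 there, gives
$$\mathbb E D_{k+1}\le\Big(1-\frac1{K_{\rm old}}\Big)\mathbb E D_k+\frac{\delta^2}{4\gamma},\qquad K_{\rm old}=\frac{2ML}{\mu}, \tag{1.2}$$
where $\mu$ is the error bound constant in (2.4). That theorem subtracts a further nonnegative momentum term but does not estimate it. The resulting iteration count is $L$ times larger than that of RaSK, although the experiments in [1] show a clear speedup. The horizon $K_{\rm old}\delta^2/(4\gamma)$ is at least $M\delta^2/\mu$, and its removal is posed in [1] as an open problem.

Our contributions are the following.

(a) For the same iteration, we replace $K_{\rm old}$ by
$$\frac q\beta\cdot\frac{M+\|A\|_2\sqrt{ML}+L}{\mu}$$
in both the rate and the horizon, up to a constant and a logarithm in the middle term (Theorem 4.1). For tall Gaussian matrices, the number of steps per digit of accuracy drops from order $m$ to order $n+\sqrt m\log m$.

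(b) We show that periodic resets of the momentum keep this rate and remove the corruption horizon (Theorem 4.2). The condition on $A$ involves neither $\lambda$ nor $\hat x$, and it allows $q=1-\beta$.

(c) We show that the momentum adapts to sparsity. On Gaussian systems, the dimension dependence of the iteration count is $\sqrt{m+n}+n/m$ (Theorem 4.3). For $m\asymp n$ this is $\sqrt n$, whereas unit-step Quantile-RaSK needs order $n$ steps.

(d) For $q=1$ and large $\gamma$, we prove linear convergence to the sparse least-squares solution for every matrix (Theorem 4.4).

### 1.1 The related work

#### 1.1.1 Randomized Kaczmarz method and its variants

Linear rates for randomized Kaczmarz (RK) and RaSK are due to [23] and [3]. The analyses of adaptive momentum in [4, 5] contain an extra descent term, but their explicit single-row rates are those of the methods without momentum. Nesterov-type schemes improve the dependence on $\mu$ for exact data [6]. Sparse least-squares solutions are computed in [7] with the help of additional column steps.

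#### 1.1.2 Quantile-based RK method and its variants

Quantile sampling was introduced in [8], analyzed for general matrices in [9], and extended to sparse solutions in [2]. For Gaussian matrices, the single-row guarantees in these papers need $m\gtrsim n$ and order $n$ steps per digit. The recent paper [10] removes the noise horizon for $\lambda=0$ by repeating measurements, assuming that the corruptions are large enough.

Sparse recovery under corruption is also possible by hard thresholding [11] and by $\ell_1$ regression [12], and the latter tolerates a larger fraction $\beta$ than our analysis does. These methods, like the block method in [2], update with many rows at once. Our comparisons concern single-row methods.

#### 1.1.3 Descent methods that reuse the last direction

Quantile-RaSK-MM projects the dual gradient onto the span of the previous direction and a random coordinate vector. The same construction with isotropic random directions appears in [13, 14], and a related one appears in [15]. Cheng, Wu and Zhu [14] show that it compensates for a conservative step size. Their key inequality corresponds to $\theta_k\ge1-\|A\|_2^2/L$ in Lemma 3.1 below, and it gives no gain when $L$ is close to $\|A\|_2^2$.

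Our new ingredient is Lemma 4.1. It shows that sampling drives the curvature along the momentum direction far below its worst-case value.

### 1.2 Organization

Section 2 fixes notation and the matrix constants. Section 3 describes the method and its one-step properties. Section 4 contains the convergence results. Section 5 compares them with reported experiments, and Section 6 concludes.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors and $P_V$ for the orthogonal projection onto $V$. The restrictions of $A$ and of a vector $v$ to the rows in $I$ are $A_I$ and $v_I$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The expectation $\mathbb E_k$ is conditional on the sampled indices $i_0,\dots,i_{k-1}$. We assume that $M=qm$ is an integer.

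### 2.2 Convex analysis tools

The conjugate $f^*$ is convex, and its gradient is the soft shrinkage $\mathcal S_\lambda$, which is 1-Lipschitz. Hence [18, Theorem 5.8]
$$\tfrac12\|\mathcal S_\lambda(u')-\mathcal S_\lambda(u)\|^2\le f^*(u')-f^*(u)-\langle \mathcal S_\lambda(u),u'-u\rangle\le\tfrac12\|u'-u\|^2. \tag{2.1}$$

For $x=\mathcal S_\lambda(x^*)$, the Bregman distance to $\hat x$ is $D=f^*(x^*)-\langle x^*,\hat x\rangle+f(\hat x)$. Let $|\hat x|_{\min}$ be the smallest modulus of a nonzero entry of $\hat x$. Then
$$\tfrac12\|x-\hat x\|^2\le D\le\kappa\|x-\hat x\|^2,\qquad \kappa:=1+2\lambda/|\hat x|_{\min}. \tag{2.2}$$
Indeed, write $x^*=x+\lambda s$ with $s\in\partial\|x\|_1$, so that $D=\frac12\|x-\hat x\|^2+\lambda\sum_j(|\hat x_j|-s_j\hat x_j)$. The $j$-th summand is nonnegative, and it vanishes unless $\hat x_j\ne0$ and $x_j\hat x_j\le0$. In that case it is at most $2|\hat x_j|\le2(x_j-\hat x_j)^2/|\hat x|_{\min}$.

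### 2.3 The matrix constants

Fix an integer $d\ge\|\hat x\|_0$, and let $\Sigma$ be the set of vectors in $\mathbb R^n$ with at most $2d$ nonzero entries. The choice $d=n$ gives the setting of [1]. Smaller $d$ is used only in Section 4.3.

**Definition 2.1.** An *$(\ell,\nu)$-gauge* is a differentiable function $F$ on $\mathbb R^m$ that is the square of a seminorm and satisfies, for all $z\in\Sigma$ and all $h,t,i$,
$$\langle Az,h\rangle^2\le\|z\|^2F(h),\qquad F(h)\le\ell\|h\|^2,\qquad F(h+te_i)\le F(h)+t\,\partial_iF(h)+\nu t^2. \tag{2.3}$$

The *Euclidean gauge* $F(h)=\|A^Th\|^2$ has $\ell=\|A\|_2^2$ and $\nu=1$. For any gauge, $\|Az\|^2\le\ell\|z\|^2$ on $\Sigma$. Also $\|\nabla F\|^2\le4\ell F$, because $\sqrt F$ is $\sqrt\ell$-Lipschitz.

For small $d$ there is a better gauge. It uses the $\ell_{\log n}$ norm, as is customary in sparse stochastic approximation [17].

**Lemma 2.1.** Let $n\ge8$, and suppose that $\|Az\|\le\bar\sigma\|z\|$ on $\Sigma$. Then there is a gauge with $\ell=17\bar\sigma^2$ and $\nu=30\,d\log n\cdot\max_{i,j}a_{ij}^2$.

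*Proof.* Let $w=\log n$ and $w'=w/(w-1)$. Define $\|z\|_\diamond^2=\frac12\|z\|^2+\frac1{4d}\|z\|_{w'}^2$, let $\|\cdot\|_*$ be the dual norm, and put $F(h)=\|A^Th\|_*^2$. On $\Sigma$ we have $\|z\|_\diamond\le\|z\|$, which gives the first property.

Split an arbitrary $z$ into blocks of $2d$ entries of decreasing size. As in [19, Proposition 3.5], this gives $\|Az\|\le\bar\sigma(\|z\|+\|z\|_1/\sqrt{2d})$. Since $\|z\|_1\le e\|z\|_{w'}$, we get $\|Az\|^2\le2(1+e^2)\bar\sigma^2\|z\|_\diamond^2$. The second property follows by duality.

Finally, $\frac12\|\cdot\|_\diamond^2$ is $\frac{w'-1}{4d}$-strongly convex for $\|\cdot\|_{w'}$. Its conjugate $\frac12\|\cdot\|_*^2$ is therefore $4d(w-1)$-smooth for $\|\cdot\|_w$ [18, Theorem 5.26 and Example 5.28]. The third property follows from $\|a_i\|_w\le e\|a_i\|_\infty$. ∎

Fix a gauge and a number $p\in(0,1)$ with $pM$ an integer. With $z$ ranging over the unit vectors in $\Sigma$, define
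$$\sigma=\min_{|I|=(1-p)M,\ z}\|A_Iz\|,\qquad \sigma_\beta=\max_{|I|\le\beta m,\ z}\|A_Iz\|,\qquad \mu=\frac{\sigma^2}{\kappa}. \tag{2.4}$$
Our results are stated in terms of
$$\frac1T=\frac\nu L+\sqrt{\frac{\ell}{ML}}+\frac1M,\qquad K_0=\frac{ML}{p\mu T}=\frac{M\nu+\sqrt{M\ell L}+L}{p\mu}, \tag{2.5}$$
and $\Lambda=1+\log(1+\sqrt{M\ell/L})$. Note that $\mu\le\sigma^2\le\ell$, $T\le M$ and $T^2\le ML/\ell$.

## 3 The method

### 3.1 The iteration

Let $\gamma\ge0$ and $L=\|A\|_2^2+2\gamma$.

**Algorithm 1** (Quantile-RaSK-MM, with optional resets). Set $y_0=h_0=0$. For $k=0,1,2,\dots$:

1. If a reset period $W$ is given and $W$ divides $k$, replace $h_k$ by $0$.
2. Compute $x_k=\mathcal S_\lambda(A^Ty_k)$ and $g_k=Ax_k-\tilde b$.
3. Let $B_k$ index the $M$ smallest values $|g_{k,i}|$, breaking ties by a fixed rule. Draw $i_k$ uniformly from $B_k$.
4. Set $h_{k+1}=P_{\operatorname{span}\{e_{i_k},h_k\}}\,g_k$ and $y_{k+1}=y_k-h_{k+1}/L$.

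In formulas about step $k$, the vector $h_{k+1}$ is taken before any reset.

The update in [1] minimizes $\langle g_k,v\rangle+\frac L2\|v\|^2$ over $v=-\alpha g_{k,i_k}e_{i_k}+w(y_k-y_{k-1})$. Without resets, Algorithm 1 is therefore the method of [1] written as a projection. The pseudocode there has separate rules for the degenerate cases $h_k=0$ and $g_{k,i_k}=0$. We use the projection in these cases too.

The vectors $A^Th_k$ and $A^Ty_k$ can be updated recursively. A step thus costs $O(m+n)$ operations beyond the residual, which Quantile-RaSK also computes.

### 3.2 The technical details

Write $z_k=x_k-\hat x$, and let $D_k$ be the Bregman distance for $x^*=A^Ty_k$, so that $D_0=f(\hat x)$. Put
$$\tau=\inf\{k:\|x_k\|_0>d\},\qquad \bar D_k=D_k\mathbf 1_{k<\tau}.$$
For $d=n$ we have $\tau=\infty$ and $\bar D_k=D_k$. Let $\delta_k$ be the norm of $b^*$ on the support of $h_k$, and set
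$$N_k=\|h_k\|^2,\qquad R_k=\frac{F(h_k)}{N_k},\qquad \theta_k=\frac{\langle g_k,h_k\rangle}{N_k},$$
with $R_k=0$ and $\theta_k=1$ if $h_k=0$. By step 4,
$$h_{k+1}=\theta_kh_k+\xi_k,\qquad N_{k+1}=\theta_k^2N_k+\|\xi_k\|^2,\qquad \|\xi_k\|\ge|g_{k,i_k}-\theta_kh_{k,i_k}|, \tag{3.1}$$
where $\xi_k\perp h_k$ is the projection of $g_k-\theta_kh_k$ onto $\operatorname{span}\{e_{i_k},h_k\}$.

**Lemma 3.1.** For all $k$ we have $0\le\theta_k\le1$ and
$$D_{k+1}\le D_k-\frac{N_{k+1}}{4L}+\frac{\delta_{k+1}^2}{L}. \tag{3.2}$$
For $k<\tau$ we also have $\theta_k\ge1-R_k/L$.

*Proof.* Since $\langle g_k,h_{k+1}\rangle=N_{k+1}$ and $Az_k=g_k+b^*$, (2.1) gives
$$D_{k+1}\le D_k-\frac{N_{k+1}}{2L}+\frac{\delta_{k+1}\sqrt{N_{k+1}}}L,$$
and (3.2) follows.

Now let $h_k\ne0$. Put $z=x_{k-1}-x_k$ and $Q=\langle Az,h_k\rangle=(1-\theta_k)N_k$. Adding the left inequality of (2.1) to its mirror image gives $Q\ge L\|z\|^2$. Hence $Q^2\le\|z\|^2\|A^Th_k\|^2\le QN_k$, so $0\le Q\le N_k$. If $k<\tau$, then $z\in\Sigma$ and $Q^2\le\|z\|^2F(h_k)\le QR_kN_k/L$. ∎

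**Lemma 3.2.** Let $k<\tau$.

(a) At least $pM$ indices $i\in B_k$ satisfy $\sqrt M|g_{k,i}|\ge\sigma\|z_k\|-\|b^*_{B_k}\|$.

(b) If $q\le1-\beta$, then $\|b^*_{B_k}\|\le2\sigma_\beta\|z_k\|+2\|r\|$.

*Proof.* (a) Let $I\subset B_k$ index the $(1-p)M$ smallest residuals. Each $i\in B_k\setminus I$ satisfies $\sqrt M|g_{k,i}|\ge\|(g_k)_I\|\ge\sigma\|z_k\|-\|b^*_{B_k}\|$.

(b) We use the exchange argument of [11]. Let $I_1$ be the set of corrupted rows in $B_k$. At least $\beta m$ rows lie outside $B_k$, so we can choose a set $I_2$ of $|I_1|$ uncorrupted rows outside $B_k$. Their residuals dominate those in $I_1$. Hence
$$\|b^*_{I_1}\|\le\|A_{I_1}z_k\|+\|(g_k)_{I_2}\|\le2\sigma_\beta\|z_k\|+\|r\|.$$
On $B_k\setminus I_1$ we have $b^*=r$. ∎

## 4 Convergence analysis

By (3.2), progress is governed by $N_{k+1}$. The bound (1.2) uses only $N_{k+1}\ge g_{k,i_k}^2$. We show that $N_{k+1}$ typically collects the squared residuals of order $T$ steps.

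### 4.1 The growth of the momentum

By Lemma 3.1, the momentum can decay quickly only when its curvature $R_k$ is large. The next lemma shows that each new coordinate dilutes this curvature, whatever the residuals are. Put
$$Y_k=(R_k-4\nu)_+,\qquad u_k=\|\xi_k\|^2/N_{k+1},$$
with $u_k=0$ if $h_{k+1}=0$.

**Lemma 4.1.** There are random variables $X_k\ge0$ with $\mathbb E_kX_k\le26\ell/M$ such that
$$Y_{k+1}\le(1-u_k/2)\,Y_k+X_k.$$

*Proof.* If $h_k=0$, then $R_{k+1}\le\nu$ and we take $X_k=0$. Otherwise write $v=h_k/\|h_k\|$, $i=i_k$, $u=u_k$ and $R=R_k$. Define
$$X_k=10\ell v_i^2+4(\partial_iF(v))^2/R,$$
where $0/0=0$. Each index is drawn with probability at most $1/M$, and $\|\nabla F(v)\|^2\le4\ell R$. Thus $\mathbb E_kX_k\le26\ell/M$.

The claim is trivial if $h_{k+1}=0$. If $v_i^2>1/2$, it follows from $Y_{k+1}\le\ell\le X_k$. In the remaining case, $\xi_k$ is a multiple of $e_i-v_iv$, whose squared norm is $1-v_i^2\ge1/2$. Therefore
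$$\frac{h_{k+1}}{\|h_{k+1}\|}=\alpha v+te_i,\qquad t^2\le2u,\qquad \alpha=\sqrt{1-u}-tv_i .$$
Deleting the $i$-th entry of this unit vector shows that $\alpha^2(1-v_i^2)\le1$, so $\alpha^2\le2$. Moreover,
$$\alpha^2\le1-u+2\sqrt{2u}\,|v_i|+2v_i^2\le1-\tfrac34u+10v_i^2,$$
and
$$|\alpha t\,\partial_iF(v)|\le2\sqrt u\,|\partial_iF(v)|\le\tfrac14uR+4(\partial_iF(v))^2/R.$$
By (2.3) and homogeneity,
$$R_{k+1}\le\alpha^2R+\alpha t\,\partial_iF(v)+\nu t^2\le(1-u/2)R+2\nu u+X_k.$$
Subtracting $4\nu$ and taking positive parts proves the claim. ∎

A *window* is a set of steps $J=\{k_0,\dots,k_0+W-1\}$ in which no reset occurs after $k_0$. Let $\zeta>0$ be determined by the history up to time $k_0$. We call step $k$ *active* if $k<\tau$ and at least $pM$ indices $i\in B_k$ satisfy $|g_{k,i}|\ge\zeta$.

**Lemma 4.2.** Assume that $pT\ge10^4$. Suppose that $W\ge\Lambda T$, or that $W\ge T$ and $h_{k_0}=0$. Given the history up to $k_0$, with probability at least $3/4$, either some step of $J$ is inactive or
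$$\sum_{k\in J}N_{k+1}\ge\frac{pTW\zeta^2}{4\cdot10^4}.$$

*Proof.* Put $N_*=10^{-4}pT\zeta^2\ge\zeta^2$ and $\chi_k=\min\{N_k/N_*,1\}$. Call a step *slow* if it is active and $\theta_k^2N_k\le N_*/2$. We bound the expected number of slow steps.

In a slow step, at most $2N_*/\zeta^2\le pM/2$ entries of $\theta_kh_k$ exceed $\zeta/2$ in modulus. By (3.1), we then have $\|\xi_k\|^2\ge\zeta^2/4$ with probability at least $p/2$. On this event, both $u_k$ and $\chi_{k+1}-\theta_k^2\chi_k$ are at least $\zeta^2/(4N_*)$. Both quantities are always nonnegative. With $\omega=p\zeta^2/(8N_*)=1250/T$, it follows that
$$\mathbb E_ku_k\ge\omega\mathbf 1_{\rm slow},\qquad \mathbb E_k\chi_{k+1}\ge\theta_k^2\chi_k+\omega\mathbf 1_{\rm slow}. \tag{4.1}$$

Let $Y_*=\sqrt{\ell L/M}$ and $\epsilon=\sqrt{\ell/(ML)}$. Then $Y_*/L=\epsilon$ and $\mathbb E_kX_k/Y_*\le26\epsilon$. Define
$$\varphi_k=\log(1+Y_k/Y_*),\qquad \psi_k=(1-Y_k/Y_*)_+ .$$
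Lemma 4.1, (4.1) and the concavity of the logarithm give
$$\mathbb E_k\varphi_{k+1}\le\varphi_k-\frac\omega2\,\frac{Y_k}{Y_*+Y_k}\mathbf 1_{\rm slow}+26\epsilon .$$

Lemma 4.1 also gives $\psi_{k+1}\ge\psi_k-X_k/Y_*$. If $\psi_k>0$ and $k<\tau$, then Lemma 3.1 gives $1-\theta_k^2\le2R_k/L\le2\epsilon+8\nu/L$. Hence, for $k<\tau$,
$$\mathbb E_k[\psi_{k+1}\chi_{k+1}]\ge\psi_k\chi_k+\omega\psi_k\mathbf 1_{\rm slow}-28\epsilon-8\nu/L .$$

For all $y\ge0$ we have $(1-y)_++2y/(1+y)\ge1$. The nonnegative potential $Z_k=4\varphi_k+1-\psi_k\chi_k$ therefore satisfies
$$\mathbb E_kZ_{k+1}\le Z_k-\omega\mathbf 1_{\rm slow}+132/T\qquad(k<\tau).$$

We have $Z_{k_0}\le4\Lambda$ because $Y_{k_0}\le\ell$, and $Z_{k_0}=1$ if $h_{k_0}=0$. Under either hypothesis, $Z_{k_0}\le4W/T$. Summing over the steps of $J$ before $\tau$ shows that the expected number of slow steps is at most $136W/1250<W/8$.

By Markov's inequality, fewer than $W/2$ steps are slow with probability at least $3/4$. Every active step that is not slow has $N_{k+1}>N_*/2$, and the claim follows. ∎

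### 4.2 The convergence analysis of Quantile-RaSK-MM

For a window $J$, define
$$\mathcal E=\frac1L\sum_{k\in J,\,k<\tau}\delta_{k+1}^2,\qquad \mathcal P=\bar D_{k_0}-\bar D_{k_0+W}+\mathcal E .$$
By (3.2), each step contributes a nonnegative amount to $\mathcal P$. For every $k\in J$ we obtain
$$\mathcal P\ge\frac1{4L}\sum_{t\in J,\,t<\tau}N_{t+1},\qquad \mathcal P\ge\bar D_{k_0}-\bar D_k,\qquad \bar D_k\le\bar D_{k_0}+\mathcal E. \tag{4.2}$$

We first treat the method without resets.

**Theorem 4.1.** Assume that $\sigma>0$, and run Algorithm 1 without resets. Let $\delta$ be an almost sure bound for the norm of $b^*$ on $\bigcup_kB_k$, for example $\delta=\|b^*\|$. Put $K=K_0+\Lambda T$. Then for all $\gamma\ge0$ and all $k$,
$$\mathbb E\bar D_k\le2e^{-ck/K}f(\hat x)+\frac{CK\delta^2}{L}.$$

*Proof.* Suppose first that $pT<10^4$. For $k<\tau$,
$$\mathbb E_kN_{k+1}\ge\|(g_k)_{B_k}\|^2/M\ge(\mu D_k/2-\delta^2)/M .$$
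So (3.2) gives $\mathbb E_k\bar D_{k+1}\le(1-\frac\mu{8ML})\bar D_k+2\delta^2/L$. This suffices, because $K\ge10^{-4}ML/\mu$.

Now let $pT\ge10^4$. Take a window of length $W=\lceil\Lambda T\rceil\le2K$ and put $\Delta=\bar D_{k_0}$. Suppose that $\mu\Delta>8\delta^2$, and choose $\zeta^2=\mu\Delta/(8M)$.

If $\bar D_k>\Delta/2$, then $k<\tau$ and $\sigma\|z_k\|\ge\sqrt{\mu\Delta/2}\ge2\delta$. Step $k$ is then active by Lemma 3.2(a). So an inactive step forces $\mathcal P\ge\Delta/2$ by (4.2). Lemma 4.2 and (4.2) now yield
$$\mathbb E_{k_0}\mathcal P\ge\tfrac34\min\{\tfrac12,\ cW/K_0\}\,\Delta\ge\eta\Delta,\qquad \eta:=cW/K\le\tfrac12 .$$

Since $\mathcal P\ge0$, the bound $\mathbb E_{k_0}\mathcal P\ge\eta(\Delta-8\delta^2/\mu)$ holds for every $\Delta$. Using $K\ge L/\mu$ and $\mathcal E\le W\delta^2/L$, we get
$$\mathbb E_{k_0}\bar D_{k_0+W}\le(1-\eta)\bar D_{k_0}+C\eta K\delta^2/L .$$
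We iterate this over consecutive windows. The last inequality in (4.2) covers the times inside a window. ∎

**Remark 4.1.**

(a) To compare with (1.2), take $d=n$, $p=\beta/q$ and the Euclidean gauge. When $\sigma>0$, it equals the constant $\tilde\sigma_{q-\beta,\min}$ of [1]. Moreover,
$$K\le\frac{q/\beta+\Lambda}{2T}\,K_{\rm old},\qquad T\ge\frac13\min\Big\{L,\ \frac{\sqrt{ML}}{\|A\|_2},\ M\Big\},\qquad \Lambda\le1+\log(1+\sqrt M).$$
For fixed $q$ and $\beta$, both the iteration count and the horizon therefore improve by a factor of order at least $T/\Lambda$. For $L\asymp M\|A\|_2^2$, the horizon is $O(\delta^2/\mu)$. In (1.2) it is at least $M\delta^2/\mu$ for every $\gamma$.

(b) Sufficiently tall normalized Gaussian matrices have $\sigma^2\asymp\|A\|_2^2\asymp m/n$ for fixed $q$ and $\beta$ [8]. If $\kappa$ is bounded and $\gamma\le\|A\|_2^2$, then $K_{\rm old}\asymp m$ and $K=O(n+\sqrt m\log m)$.

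(c) The paper [1] defines its constant through nonzero singular values, but (1.2) also needs a rank condition such as $\sigma>0$. Take $A=I$, $\lambda=0$ and $\hat x=e_1$, with a corruption of norm $\delta<1$ outside the first row. Then $\|g_k\|$ is nonincreasing, so the first row is never accepted. Hence $D_k\ge1/2$ however small $\delta$ is.

The horizon in Theorem 4.1 arises because the momentum remembers a corrupted row after the quantile has rejected it. For example, if $A^Tg_k=0$ and $h_k=g_k$, then $x_k$ stays at a least-squares solution of the corrupted system under every sampling rule. Resets erase this memory.

**Theorem 4.2.** There is an absolute constant $c_1>0$ with the following property. Assume that
$$q\le1-\beta,\qquad pT\ge10^4,\qquad \sigma>0,\qquad \sigma_\beta^2\le c_1p\,\sigma^2, \tag{4.3}$$
and run Algorithm 1 with reset period $W=\lceil T\rceil$. Then for every $b^c$ with at most $\beta m$ nonzero entries,
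$$\mathbb E\bar D_k\le Ce^{-ck/K_0}f(\hat x)+\frac{C\|r\|^2}{p\mu}.$$
If $r=0$, then also $\sum_{t\ge k}\mathbb E[N_{t+1}\mathbf 1_{t<\tau}]\le CLe^{-ck/K_0}f(\hat x)$.

*Proof.* Consider the window $J$ that starts at a reset time $k_0<\tau$, and condition on the history up to $k_0$. Put $\rho=\|z_{k_0}\|$ and $\vartheta=T^2/(ML)$, so that $\vartheta\sigma^2\le\vartheta\ell\le1$.

*Step 1: movement inside the window.* Let $H=\frac WL\sum_{k\in J}\langle a_{i_k},z_{k_0}\rangle^2$. Then $\mathbb EH\le W^2\ell\rho^2/(ML)\le4\rho^2$.

For $k\in J$ with $k<\tau$, put $S_k=\frac1{4L}\sum_{k_0\le t<k}N_{t+1}\le\mathcal P$. The vector $y_k-y_{k_0}$ is supported on the rows sampled in $J$, and its squared norm is at most $4WS_k/L$. So (2.1) and (3.2) give
$$\tfrac12\|x_k-x_{k_0}\|^2\le D_k-D_{k_0}-\langle y_k-y_{k_0},Az_{k_0}\rangle\le\mathcal E-S_k+2\sqrt{S_kH}.$$
Consequently,
$$\tfrac12\|x_k-x_{k_0}\|^2\le\mathcal E+\min\{H,\ 2\sqrt{\mathcal PH}\}. \tag{4.4}$$

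*Step 2: the effect of the contamination.* By (4.4), $\mathbb E[\|z_k\|^2\mathbf 1_{k<\tau}]\le18\rho^2+4\mathbb E\mathcal E$ for $k\in J$. Because of the reset,
$$\mathcal E\le\frac WL\sum_{k\in J,\,k<\tau}(b^*_{i_k})^2 .$$
Lemma 3.2(b) and $W\le2T$ now give
$$\mathbb E\mathcal E\le32\vartheta\big(\sigma_\beta^2(18\rho^2+4\mathbb E\mathcal E)+\|r\|^2\big).$$
If $c_1\le1/256$, then $128\vartheta\sigma_\beta^2\le1/2$, and we conclude that
$$\mathbb E\mathcal E\le1152\,\vartheta\,(\sigma_\beta^2\rho^2+\|r\|^2). \tag{4.5}$$

*Step 3: progress.* Suppose that $\|r\|^2<c_1\sigma^2\rho^2$, and put $\zeta=\sigma\rho/(8\sqrt M)$. By Lemma 3.2, a step $k<\tau$ is active whenever $\|x_k-x_{k_0}\|\le\rho/2$.

For small $c_1$, (4.5) gives $\mathbb E\mathcal E\le\rho^2/128$. So with probability at least $1/2$, the conclusion of Lemma 4.2 holds together with $\mathcal E\le\rho^2/16$ and $H\le32\rho^2$. On this event, one of three cases occurs.

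- If $\tau\in J$, then $\mathcal P\ge D_{k_0}\ge\rho^2/2$ by (4.2).
- If $\|x_k-x_{k_0}\|>\rho/2$ for some $k\in J$ with $k<\tau$, then $\mathcal P\ge2^{-15}\rho^2$ by (4.4).
- Otherwise all steps are active, and $\mathcal P\ge cpTW\zeta^2/L\ge cp\vartheta\sigma^2\rho^2$.

Hence $\mathbb E\mathcal P\ge c_2p\vartheta\sigma^2\rho^2$, where $c_2\in(0,1)$ does not depend on $c_1$. Since $\mathcal P\ge0$, for arbitrary $r$ we have
$$\mathbb E\mathcal P\ge c_2p\vartheta\,(\sigma^2\rho^2-\|r\|^2/c_1). \tag{4.6}$$

*Step 4: contraction.* Choose $c_1\le c_2/2304$. We have $\sigma^2\rho^2\ge\mu D_{k_0}$ and $p\vartheta\mu=T/K_0\le1$. Subtracting (4.6) from (4.5) yields
$$\mathbb E_{k_0}\bar D_{k_0+W}\le\Big(1-\frac{c_2T}{2K_0}\Big)\bar D_{k_0}+C\vartheta\|r\|^2 .$$
Iterating proves the first claim at the reset times. Inequalities (4.2) and (4.5) extend it to all times.

If $r=0$, then $\mathbb E\mathcal E\le\frac12\mathbb E\mathcal P$, and so $\mathbb E\mathcal P\le2(\bar D_{k_0}-\mathbb E\bar D_{k_0+W})$. Summing over the windows and using (4.2) proves the second claim. ∎

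**Remark 4.2.** For the Euclidean gauge, the reset period can be computed from $\|A\|_2$, $M$ and $\gamma$. The horizon-free theorem for Quantile-RaSK [2, Theorem 2] needs $q<1-\beta$, and the fraction of corruptions it tolerates tends to zero as $\lambda/|\hat x|_{\min}$ grows. Condition (4.3) has neither restriction. Since $c_1$ is small, however, neither condition implies the other.

We next prove a lower bound. It shows that the terms $\sqrt{M\ell L}/\mu$ and $L/\mu$ in $K_0$ are necessary when $\mu\asymp\ell$.

**Proposition 4.1.** Let $b^*=0$. With or without resets, Algorithm 1 satisfies
$$\mathbb E[D_0-D_{k\wedge\tau}]\le\frac{2\ell}{L}\min\Big\{k,\ \frac{3k^2}M\Big\}D_0 .$$
Quantile-RaSK, which uses the update $y_{k+1}=y_k-g_{k,i_k}e_{i_k}$, satisfies $\mathbb E[D_0-D_k]\le2k\|A\|_2^2D_0/M$.

*Proof.* For both methods, $D_t$ is nonincreasing by (2.1). For Algorithm 1, convexity gives $D_t-D_{t+1}\le N_{t+1}/L$. If $t<\tau$, then $N_{t+1}\le\|g_t\|^2\le2\ell D_0$, which gives the term $k$.

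As in the proof of Lemma 4.1, $\|\xi_t\|^2\le2(g_{t,i}-\theta_th_{t,i})^2$ for all values $i$ of $i_t$ except possibly one. For that value, $\|\xi_t\|\le\|g_t\|$. Thus $\mathbb E_t\|\xi_t\|^2\le3\|g_t\|^2/M$. By (3.1), $\mathbb E[N_{t+1}\mathbf 1_{t<\tau}]\le6\ell D_0(t+1)/M$, which gives the term $3k^2/M$.

For Quantile-RaSK, we use $D_t-D_{t+1}\le g_{t,i_t}^2$ and $\mathbb E_tg_{t,i_t}^2\le2\|A\|_2^2D_0/M$. ∎

### 4.3 Extensions to sparse Gaussian systems

The iteration does not depend on the gauge, so it benefits from the one in Lemma 2.1 as long as the iterates stay sparse. We now prove that they do. Put
$$T_*=\min\{m,\sqrt{m+n}\},\qquad K_*=\sqrt{m+n}+n/m .$$

**Theorem 4.3.** There are absolute constants $\beta_0,c_0>0$ with the following property. Let $A$ be a standard Gaussian matrix with normalized rows, where $n\ge8$ and $m\le n^2$. Let $\frac12\le q\le1-\beta$ with $qm$ even, and let $0\le\gamma\le\|A\|_2^2$, $\lambda>0$ and $r=0$. Consider either of two settings.

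- (i) The corruption is arbitrary, $\beta\le\beta_0$, and the reset period is a suitable $W\asymp T_*$ that depends only on $m,n,q,L$. Put $\Gamma=\kappa$.
- (ii) There are no resets, and every nonzero entry of $b^c$ exceeds $2\sqrt{2f(\hat x)}$ in modulus. Put $\Gamma=\kappa+\log n$.

With probability at least $1-C/n$ over $A$, the following holds for all such $b^c$, all $\hat x\neq0$ and all $\varepsilon\in(0,1)$ that satisfy
$$\Gamma^2f(\hat x)/\lambda^2\le c_0\,\varepsilon^2\,T_*/\log^2n. \tag{4.7}$$
There is an event $\Omega$, of probability at least $1-\varepsilon$ over the sampling, such that
$$\mathbb E[D_k\mathbf 1_\Omega]\le C\exp\Big(-\frac{ck}{\Gamma K_*}\Big)f(\hat x)\qquad\text{for all }k .$$
Conversely, if $b^c=0$ and $k\le c\,\varepsilon K_*$, then $\mathbb P(D_k\le D_0/2)\le2\varepsilon$.

*Proof.* Take $p=1/2$ and $d=\lfloor c_3T_*/\log^2n\rfloor$, where $c_3$ is small and $c_0$ is much smaller. The left side of (4.7) is at least $2\|\hat x\|_0$. Hence $d\ge\|\hat x\|_0$ and $d\ge c_3T_*/(2\log^2n)$, and $T_*\ge1/c_0$.

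*Step 1: the matrix.* We claim that, with probability at least $1-C/n$,
$$L\asymp\frac{m+n}n,\qquad \max_{i,j}a_{ij}^2\le\frac{C\log n}n,\qquad \sigma^2\ge\frac{cm}n,$$
and, for all $I$ and all unit $z\in\Sigma$,
$$\|A_Iz\|^2\le\frac Cn\Big(|I|\log\frac{em}{|I|}+d\log n\Big).$$

Let $G$ be the matrix before normalization. Except with probability $C/n$, its row norms lie in $[\sqrt n/2,2\sqrt n]$ and its entries are $O(\sqrt{\log n})$. A $u\times v$ standard Gaussian matrix has norm above $\sqrt u+\sqrt v+t$ with probability at most $e^{-t^2/2}$ [21]. We apply this to $G$ and, with a union bound, to all its submatrices with $2d$ columns. This gives the upper bounds. The unit rows give $L\ge\max\{1,m/n\}$.

For $\sigma$, consider the slabs $\{g:|\langle g,z\rangle|\le0.1\}$, where $z$ is a unit vector supported in a fixed set of size $2d$. They have Gaussian measure below $0.08$ and form a class of VC dimension $O(d)$. By the VC inequality [22, Theorem 12.5], their empirical measures exceed $0.12$ with probability at most $8(m+1)^{Cd}e^{-cm}$. After a union bound over supports, every such slab contains at most $m/8$ rows of $G$. Since $(1-p)M\ge m/4$, this proves $\sigma^2\ge cm/n$.

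*Step 2: convergence up to $\tau$.* For small $c_3$, Lemma 2.1 provides a gauge with $\ell=Cm/n$ and $\nu=T_*/n$. Then $T\asymp T_*$ and $\Lambda\le C\log n$. Since $K_*T_*\asymp m+n$, we get $K_0\le C\kappa K_*$.

In setting (i), condition (4.3) holds for small $\beta_0,c_3,c_0$, so Theorem 4.2 applies.

In setting (ii), no corrupted row is ever accepted, by a separation argument as in [20]. Indeed, while $D_k\le f(\hat x)$, the clean residuals are at most $\sqrt{2f(\hat x)}$ and the corrupted ones are larger. So $B_k$ is clean, and (3.2) gives $D_{k+1}\le D_k$ by induction. Theorem 4.1 therefore applies with $\delta=0$.

In both settings, using (3.2) in the second, we obtain
$$\mathbb E\bar D_k+\frac1L\sum_{t\ge k}\mathbb E[N_{t+1}\mathbf 1_{t<\tau}]\le Ce^{-ck/(\Gamma K_*)}f(\hat x). \tag{4.8}$$

*Step 3: the iterates stay sparse.* Lemma 4.1 gives
$$\mathbb ER_{k+1}\le\min\{\ell,\ 4\nu+26(k+1)\ell/M\}\le\frac Cn\min\{m,\ T_*+k\}.$$
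Split time into blocks of length $\lceil\Gamma K_*\rceil$, numbered $j=0,1,\dots$. We have $T_*\le K_*$ and $\min\{m,K_*\}\le2T_*$. So the sum of $\mathbb ER_{k+1}$ over block $j$ is at most
$$C(j+1)\Gamma^2K_*T_*/n\le C(j+1)\Gamma^2L .$$
By (4.8), the sum of $\mathbb E[N_{k+1}\mathbf 1_{k<\tau}]$ over the same block is at most $CLe^{-cj}f(\hat x)$. Since $F(h_{k+1})=R_{k+1}N_{k+1}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{k<\tau}\frac{\sqrt{F(h_{k+1})}}L\le C\Gamma\sqrt{f(\hat x)}\sum_j\sqrt{(j+1)e^{-cj}}\le C\Gamma\sqrt{f(\hat x)} .$$

If $\tau<\infty$, then more than $d$ entries of $A^Ty_\tau$ exceed $\lambda$ in modulus, so $F(y_\tau)\ge\lambda^2d$ by (2.3). As $\sqrt F$ is a seminorm, Markov's inequality and (4.7) yield
$$\mathbb P(\tau<\infty)\le\frac{C\Gamma\sqrt{f(\hat x)}}{\lambda\sqrt d}\le\varepsilon .$$
We take $\Omega=\{\tau=\infty\}$ and apply (4.8).

*Step 4: the lower bound.* Proposition 4.1 and Markov's inequality give
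$$\mathbb P(D_k\le D_0/2)\le\varepsilon+\frac{C\min\{km,\ k^2\}}{m+n}.$$
The right side is at most $2\varepsilon$ for $k\le c\,\varepsilon K_*$. ∎

**Remark 4.3.** Fix $\varepsilon$, and suppose that the nonzero entries of $\hat x$ are comparable to $\lambda$ in modulus. In setting (i), $\Gamma$ is then bounded and (4.7) reads $\|\hat x\|_0\log^2n\le cT_*$. The upper and lower bounds match up to a constant. For $m\asymp n$, the error is halved in order $\sqrt n$ steps, while Quantile-RaSK needs order $n$ steps by Proposition 4.1. That lower bound does not cover Quantile-RaSK with exact line search.

### 4.4 Extensions to noisy linear systems

For $q=1$, Algorithm 1 without resets is called RaSK-MM. Noise in the range of $A$ cannot be distinguished from signal, so the natural target is the minimizer $x^\dagger$ of $f$ among the least-squares solutions of $Ax=\tilde b$.

Assume that $x^\dagger\ne0$, and let $D_k^\dagger$ be the Bregman distance to $x^\dagger$. Since $A^Ty_k$ lies in the range of $A^T$, [3, Lemma 3.1] gives
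$$\|A(x_k-x^\dagger)\|^2\ge\mu^\dagger D_k^\dagger,\qquad \mu^\dagger=\frac{\tilde\sigma_{\min}^2(A)}{1+2\lambda/|x^\dagger|_{\min}} .$$
Here $\tilde\sigma_{\min}(A)$ is the least positive singular value over all column submatrices of $A$.

**Theorem 4.4.** Let $q=1$ and $L\ge4m\|A\|_2^2$. Then RaSK-MM satisfies
$$\mathbb ED_k^\dagger\le\Big(1-\frac{\mu^\dagger}{2L}\Big)^k\Big(f(x^\dagger)+\frac{2m}L\|\tilde b\|^2\Big).$$

*Proof.* We treat $h_k$ as a running estimate of the gradient, as in the analysis of SEGA [16]. Let $g_*=Ax^\dagger-\tilde b$, so that $A^Tg_*=0$. Put
$$U_k=\|g_k-h_k\|^2,\qquad E=\|g_k-h_{k+1}\|^2,\qquad H=\|h_{k+1}-g_*\|^2 .$$
By (2.1) and the identity $2\langle g_k-g_*,h_{k+1}-g_*\rangle=\|g_k-g_*\|^2+H-E$,
$$D_{k+1}^\dagger\le\Big(1-\frac{\mu^\dagger}{2L}\Big)D_k^\dagger-\frac{3H}{8L}+\frac E{2L}.$$
We also have $\|g_{k+1}-g_k\|\le\|A\|_2^2\sqrt H/L\le\sqrt H/(4m)$. Young's inequality then gives
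$$U_{k+1}\le\Big(1+\frac1{2m}\Big)E+\frac{3H}{16m}.$$
The vector $h_k+(g_k-h_k)_{i_k}e_{i_k}$ lies in the span used in step 4, so $\mathbb E_kE\le(1-1/m)U_k$.

For $V_k=D_k^\dagger+\frac{2m}LU_k$, the terms in $H$ cancel and we obtain
$$\mathbb E_kV_{k+1}\le\Big(1-\frac{\mu^\dagger}{2L}\Big)D_k^\dagger+\Big(1-\frac1{4m}\Big)\frac{2m}LU_k .$$
Since $\mu^\dagger\le\|A\|_2^2$, the right side is at most $(1-\mu^\dagger/(2L))V_k$. ∎

**Remark 4.4.** The corresponding bound in [1, Theorem 4.3] has $2mL$ in place of $2L$, and it gives convergence only to a neighborhood of $\hat x$. Unlike the method of [7], RaSK-MM takes no column steps.

## 5 Comparison with reported experiments

We ran no new experiments. The table compares $K_*$ with the iteration counts (IT) reported in [1, Tables 4 and 5] for corrupted Gaussian systems with $\gamma=0.01$.

| $m\times n$ | IT | $K_*$ | IT$/K_*$ |
|---|---|---|---|
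| $500\times200$ | 1285 | 26.9 | 48 |
| $1000\times200$ | 1363 | 34.8 | 39 |
| $2000\times200$ | 1656 | 47.0 | 35 |
| $4000\times200$ | 2031 | 64.9 | 31 |
| $500\times1000$ | 1968 | 40.7 | 48 |
| $500\times2000$ | 2263 | 54.0 | 42 |
| $500\times3000$ | 2672 | 65.2 | 41 |
| $500\times4000$ | 3318 | 75.1 | 44 |

The ratio stays between 31 and 48 while $m+n$ varies by a factor of more than six. These runs lie outside the hypotheses of Theorem 4.3, so the table is only a consistency check.

## 6 Conclusion

We proved that minimal dual function momentum accumulates the residuals of order $T$ steps. This improves both the rate and the horizon in the main theorem of [1]. With resets and condition (4.3), the corruption horizon disappears. On sparse Gaussian systems, the resulting square-root dependence on the dimensions is sharp.

Our constants are large and have not been optimized, so the gains are asymptotic and $\beta_0$ is small. It remains open whether the middle term of $K_0$ can be reduced to $\sqrt{ML/\mu}$ for ill-conditioned matrices. We also do not know when resets can be omitted in the presence of corruptions small enough to pass the quantile test.
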